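# The Price of Selection in Federated Measurement of Demographic Disparities

Claude

*Autonomous unpublished manuscript*

## Abstract

Population disparities are often small, so a federated audit must measure them to relative error. Experiments with quantile sketches suggest that this becomes harder when silo membership is informative about the score. We determine how much harder. Consider arbitrary score laws on $[0,1]$, a fixed number of silos, and public randomness. The task is to estimate the Wasserstein–Fréchet disparity $U_2$ to a fixed small relative error, down to a tolerance $\tau$. Let $\sigma\le1$ be a known bound on the total squared Hellinger distance between local and pooled laws. For balanced silos and groups, this distance is comparable to the conditional mutual information between silo and score. Up to logarithmic factors, the optimal number of bits per silo is $1+(\sigma/\tau)^{1/3}$ for one-shot audits and $1+(\sigma/\tau)^{1/4}$ for audits with two or more rounds. The protocols use a sketch that divides by local score masses on which the silos only approximately agree. Its agreement step is not known to be computationally efficient. As a consequence, with two silos and $n$ records per silo and group, auditing the pooled empirical disparity at tolerance $1/n$ takes polylogarithmically many bits under random allocation. Under worst-case allocation, it takes $n^{1/3}$ bits in one shot and $n^{1/4}$ bits with interaction, again up to logarithmic factors.

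## 1 Introduction

The score law of a sensitive group is a mixture over the institutions that hold its records. Wasserstein distances are computed from quantile functions, which do not commute with mixtures. A population audit therefore cannot be assembled from local audit values. The paper *Federated Measurement of Demographic Disparities from Quantile Sketches* (Anonymous, n.d.) formulates this problem and shows that $k$ quantiles per silo and group give discretization error $O(1/k)$ under density assumptions.

Two of its observations lie beyond that guarantee. First, the disparities it measures on `ACSIncome` are about $0.002$, well below $1/k$ at $k=50$, and its reliability experiments use relative error. Second, the sketch size needed for a given relative error grows when silo assignment is selective, even though the pooled laws stay fixed.

This paper asks whether the second observation reflects a weakness of quantile sketches or a limit on every audit. We show that such a limit exists and identify it. Communication is governed by the ratio of selection strength to the size of the disparity being measured.

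### 1.1 Why selection makes audits expensive

Suppose that the silos differ on a fraction $\sigma$ of the population, spread over $K$ equal blocks of the score range.

**One-shot audits.** Moving the mass of one block across that block costs about $\sigma/K^3$. The constant depends on how mass is arranged inside the block. If one silo causes the movement and another holds the arrangement, the second silo must describe all $K$ blocks. This matters as long as $\sigma/K^3\ge\tau$.

**Interactive audits.** A second round would let the server ask about the affected block. To conceal that block, move a fraction $1/K$ of the mass in every block. Occupied blocks absorb the movement through many short displacements. A single block that is empty in all silos costs about $\sigma/K^4$, as much as all the others together. Detecting such a block is a set-disjointness problem.

The main work of the paper is to show that no federation is harder than these examples, however diffuse its selection mechanism or irregular its score laws.

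### 1.2 Auditing with approximately shared weights

On an interval, transport cost controls a squared linear signal divided by the local mass. Linear sketches could exploit this if all silos divided by the same number. Under weak selection, their local masses are close but not equal. Using each silo's own denominator fails, because large local signals must cancel in the pooled population.

We let the silos round their masses jointly, within each bucket of a hash table, by correlated Gaussian sampling. In most buckets they obtain identical denominators without communicating. The number of buckets needed for agreement depends on the *squared* differences between the silos, which Hellinger distance controls.

### 1.3 Relation to prior work

Existing summaries for Wasserstein audits have additive guarantees. These include quantile grids (Anonymous, n.d.), streaming rank sketches (Nguyen, 2025), and the sublinear summaries of Basu & Chanda (2025). Akbari et al. (2026) obtain error $O(k^{-2})$ for $W_2^2$ from $k$-atom centroid sketches under regularity conditions, which corresponds to size $\tau^{-1/2}$. Gopalan et al. (2025) prove tight additive communication bounds for two-party expectations such as $\mathbb E|X-Y|$. We know of no earlier characterization of the relative-error cost of $W_2^2$ between distributed mixtures, or of its dependence on selection.

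For $W_1$, relative error follows from $\ell_1$ sketches of distribution functions (Indyk, 2006). Guha et al. (2008) show that many information divergences admit no comparable sketches.

We start from a distribution-function formula of Bobkov & Ledoux (2019, Theorem 2.11), which Vauthier et al. (2026) use for federated Monte Carlo estimation. Our local inequality is related to comparisons of $W_2$ with negative Sobolev norms (Peyre, 2018). We also use CountSketch (Charikar et al., 2002), random thresholds as in precision sampling (Andoni et al., 2011), and correlated sampling (Kleinberg & Tardos, 2002). The quadratic gain from rounding many coordinates jointly goes back to Raz (2008) and Kindler et al. (2008).

The lower bounds build on the Hellinger method of Bar-Yossef et al. (2004), spectral arguments for Gap-Hamming (Sherstov, 2012), and the composition of Gap-Hamming with disjointness-type problems (Woodruff & Zhang, 2012).

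### 1.4 Contributions

All results concern scores in $[0,1]$, a fixed number of silos, and public randomness.

**Optimal communication under selection.** Theorems 3.3 and 4.1 give the first two rows of Table 1. No density assumption is needed. Two rounds are as good as any number, up to logarithmic factors at fixed accuracy.

**Optimal dependence on accuracy and overlap.** For small relative error $\varepsilon$ and $\tau\le c\varepsilon^4\sigma$, the interactive cost is $\widetilde\Theta(\varepsilon^{-1}(\sigma/\tau)^{1/4})$. For small enough $\tau$, we also determine the cost when the score changes every assignment probability by a factor of at most $1\pm\rho$.

**A finite-sample separation.** At tolerance $1/n$, random allocation has polylogarithmic cost and worst-case allocation has polynomial cost (Corollary 5.1).

Table 1: **Optimal bits per silo**, up to logarithmic factors, at a fixed small relative error.

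| Federations | Protocol | Cost |
|---|---|---|
| Selection at most $\sigma\le1$ | one-shot | $1+(\sigma/\tau)^{1/3}$ |
| Selection at most $\sigma\le1$ | two or more rounds | $1+(\sigma/\tau)^{1/4}$ |
| $\rho$-overlap, with $\tau\log^6(1/\tau)\le c\rho^{10}$ | interactive | $\rho^{3/2}\tau^{-1/4}$ |

**Organization.** Section 2 defines the problem. Section 3 presents the protocols, Section 4 the lower bounds, and Section 5 the finite-sample consequence. Section 6 discusses limitations. The longer proofs are in the appendices.

## 2 Audit target and selection strength

### 2.1 Data model and score laws

Let $Z\in[0,1]$ be the score, $S\in\{0,1\}$ the sensitive group, and $A\in[d]$ the silo, with $d\ge2$. Silo $j$ holds two laws $\nu_{j,s}=\mathcal L(Z\mid A=j,S=s)$, which may be population or empirical laws. The server knows the positive weights $\alpha_s=\mathbb P(S=s)$ and $\pi_{j|s}=\mathbb P(A=j\mid S=s)$. We call these laws and weights a *federation*.

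The pooled law $\nu_s=\sum_j\pi_{j|s}\nu_{j,s}$ has distribution function $F_s$ and quantile function $Q_s$. The target is

$$
U_2=\alpha_0\alpha_1W,\qquad W:=W_2(\nu_0,\nu_1)^2=\int_0^1(Q_1-Q_0)^2 .
$$

With more groups, $U_2=\sum_{s<s'}\alpha_s\alpha_{s'}W_2(\nu_s,\nu_{s'})^2$. Our upper bounds therefore extend to any fixed number of groups by auditing each pair.

### 2.2 Relative-error audits

Throughout, $0<\varepsilon\le1/10$ and $0<\tau\le1/2$.

**Definition 2.1 (Audit).** *An $(\varepsilon,\tau)$-audit for a class of federations is a public-coin protocol whose output satisfies, on every member of the class,*

$$
\mathbb P\big(|\widehat U-U_2|\le\varepsilon(U_2+\tau)\big)\ge2/3 .
$$

*Its cost is the largest number of bits exchanged between one silo and the server.*

In each round, the server may send requests and the silos reply. A one-shot audit has one round and no request. Constants may depend on $d$, and $\widetilde O$ hides powers of $\log(1/(\varepsilon\tau))$.

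Without density assumptions, midpoint quantiles need $k=\Omega(1/\tau)$ even for identical silos. Indeed, for $a<1/(2k)$, the laws $\delta_0$ and $(1-a)\delta_0+a\delta_1$ have the same sketch but squared distance $a$.

### 2.3 Selection strength

Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and define

$$
\mathrm{Sel}:=\sum_{j,s}\mathsf H^2(\nu_{j,s},\nu_s).
$$

If $dP/dP'\le1/p$, then

$$
\mathsf H^2(P,P')\le \mathrm{KL}(P\|P')\le\chi^2(P\|P')\le(4/p)\,\mathsf H^2(P,P').\tag{1}
$$

Selection strength is therefore comparable to the information that the silo carries about the score:

$$
\tfrac14\,\mathsf I(A;Z\mid S)\le\mathrm{Sel}\le\frac{\mathsf I(A;Z\mid S)}{\min_{j,s}\alpha_s\pi_{j|s}} .
$$

The protocols need only a weaker condition, which allows for sampling noise. For all disjoint intervals $I_1,\dots,I_r$, we require

$$
\sum_{a=1}^r\sum_{j,s}\Big(\sqrt{\nu_{j,s}(I_a)}-\sqrt{\nu_s(I_a)}\Big)^2\le\sigma+r\tau .\tag{2}
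$$

By data processing, $\mathrm{Sel}\le\sigma$ implies (2), even without the term $r\tau$.

Finally, for $0<\rho\le1/2$, a federation has *$\rho$-overlap* if $|d\nu_{j,s}/d\nu_s-1|\le\rho$ for all $j,s$. Equivalently, $\mathbb P(A=j\mid Z,S=s)$ lies within a factor $1\pm\rho$ of $\pi_{j|s}$.

## 3 Federated audit from labelled sketches

### 3.1 Signal and background on an interval

For $I=(x,y]$, set $L(I)=F_0(x)-F_1(y)$. The set of $u$ with $Q_0(u)\le x$ and $Q_1(u)>y$ has measure $L(I)_+$. Fubini's theorem gives the Bobkov–Ledoux formula

$$
W^+:=\int_0^1(Q_1-Q_0)_+^2=2\iint_{0<x<y<1}L((x,y])_+\,dx\,dy .\tag{3}
$$

Exchanging the groups gives the rest of $W$, so we concentrate on $W^+$.

The quantity $L(I)$ is linear in the local laws, but its many negative values would swamp a linear sketch. We separate out the background mass responsible for them. Let

$$
\vartheta_I(z)=\frac\pi2\min\Big\{1,\frac{(z-x)_+}{y-x}\Big\},\qquad\Phi_I=\sin^2\vartheta_I,
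$$

and define

$$
\eta(I)=\int\Phi_I\,d(\nu_1-\nu_0),\qquad m_0(I)=\int_I(1-\Phi_I)\,d\nu_0,\qquad m_1(I)=\int_I\Phi_I\,d\nu_1,
$$

$$
q(I)=\int_0^1\big(\vartheta_I(Q_1(u))-\vartheta_I(Q_0(u))\big)^2du .
$$

Let $m_{j,s}(I)$ be the version of $m_s(I)$ computed in silo $j$, and put

$$
e_s(I)=\sum_j\Big(\sqrt{m_{j,s}(I)}-\sqrt{m_s(I)}\Big)^2 .
$$

**Lemma 3.1 (Local transport inequality).** *For every interval and each $s$,*

$$
L=\eta-m_0-m_1,\qquad|\eta|\le2\sqrt{m_sq}+q .\tag{4}
$$

*For $r$ disjoint intervals of common length $\ell$, under condition (2),*

$$
\sum_Iq(I)\le3W/\ell^2,\qquad\sum_Ie_s(I)\le\sigma+r\tau .\tag{5}
$$

*Proof.* The identity follows from $\int\Phi_I\,d\nu_1=m_1+1-F_1(y)$ and $\int\Phi_I\,d\nu_0=1-F_0(x)-m_0$.

Taylor's formula gives $|\sin^2a-\sin^2b|\le|\sin2b|\,|a-b|+(a-b)^2$. Apply it with $b=\vartheta_I(Q_s)$ and $a=\vartheta_I(Q_{1-s})$, then integrate. The function $\sin^22\vartheta_I=4\Phi_I(1-\Phi_I)$ vanishes outside $I$ and has $\nu_s$-integral at most $4m_s$. Cauchy–Schwarz proves (4).

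For disjoint intervals, $\sum_I|\vartheta_I(z)-\vartheta_I(z')|\le\pi|z-z'|/(2\ell)$, which gives the first bound in (5). For the second, write $m_{j,1}(I)=\int_0^1\nu_{j,1}(I\cap\{\Phi_I>c\})\,dc$, and similarly for group 0. These level sets are intervals. Since $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is jointly convex, Jensen's inequality and (2) finish the proof. □

Two consequences of (4) will be used repeatedly:

$$
L\le2q,\qquad\min\{|\eta|,\eta^2/m_s\}\le9q .\tag{6}
$$

The first uses $2\sqrt{m_0q}\le m_0+q$. The second follows by separating the cases $q\ge m_s$ and $q<m_s$. The ratio is read as infinite when $m_s=0$.

### 3.2 A sketch for approximately shared weights

Fix $\Lambda=C_0\log(2d/(\varepsilon\tau))$, where $C_0$ is a large constant. Let $0<\delta\le1/10$ and $\kappa=\delta/\Lambda^2$. A *label* is a multiple of $\delta$ in $[-2\Lambda,2\Lambda]$.

There are at most $e^\Lambda$ items. For item $i$, silo $j$ holds a feature $f_i^j\in[-\Lambda,\Lambda]$. It also holds a value $z_i^j(u)\in[-e^\Lambda,e^\Lambda]$ for each label $u$. Set $z_i(u)=\sum_jz_i^j(u)$. For the analysis, fix a reference $f_i$ between $\min_jf_i^j$ and $\max_jf_i^j$, and let $D_i^2=\sum_j(f_i^j-f_i)^2$.

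A label $u$ is *admissible* for $i$ if $|u-f_i|\le\delta$. The item is *calm* if $\max_j|f_i^j-f_i|\le\kappa$. The *load* is

$$
\sum_i\min\{1,D_i^2\}+\sum_i\ \max_{u\text{ admissible}}\min\{1,z_i(u)^2\}.\tag{7}
$$

**Lemma 3.2 (Labelled sketch).** *Suppose the load is at most a given $M\ge1$. One message of $M\,\mathrm{poly}(\Lambda/\delta)$ bits per silo achieves both of the following.*

1. *With probability at least $1-\Lambda^{-2}$, the server marks at most $128M/\kappa^2$ items, every unmarked item is calm, and the server learns all features of the marked items to within $\delta$.*
2. *The server obtains estimates $\widehat z_i(u)$. For each fixed calm item, with probability at least $0.99$, there is an admissible label $u_i$ such that*

$$
\big|\widehat z_i(u)-z_i(u)\mathbf 1\{u=u_i\}\big|\le\delta\qquad\text{for all labels }u .
$$

The proof is in Appendix A. When $z_i(u_i)$ is large, part 2 reveals both this value and the label $u_i$. The server thus learns the background mass at the important intervals, although no silo knows which intervals these are.

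### 3.3 Protocols and guarantees

Both protocols draw public *probes* $(x,y,\xi)$ uniformly from $\{0<x<y<1\}\times(0,1)$. A probe is a *hit* if $\xi<L((x,y])$. By (3), the probability of a hit is $W^+$.

The silos sketch $\eta$, normalized by a threshold built from $\xi$ and the agreed background mass. The one-shot server decodes the hits directly. The interactive server only decodes a short list of candidate intervals and then checks them, so it needs less agreement between the silos.

**Theorem 3.3 (Communication under selection).** *For a given $\sigma\ge0$, federations satisfying (2) admit the following $(\varepsilon,\tau)$-audits.*

1. *A one-shot audit of cost $\widetilde O\big(\varepsilon^{-C}(1+(\sigma/\tau)^{1/3})\big)$, where $C$ is an absolute constant.*
2. *A three-round audit of cost $\widetilde O\big(\varepsilon^{-2}+\varepsilon^{-1}(\sigma/\tau)^{1/4}\big)$. Two rounds suffice with an additional factor $\varepsilon^{-2}$.*

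*For a given $\rho$, federations with $\rho$-overlap admit a three-round audit of cost $\widetilde O\big(\varepsilon^{-2}+\varepsilon^{-1}\rho^{3/2}\tau^{-1/4}\big)$.*

Appendix B gives the protocols and their analysis.

## 4 Optimality of the protocols

**Theorem 4.1 (Lower bounds).** *Fix $d\ge2$ and let $0\le\sigma\le1$. There are constants $\varepsilon_0,c>0$, depending at most on $d$, for which the following hold.*

1. *Every one-shot $(\varepsilon,\tau)$-audit for the class $\mathrm{Sel}\le\sigma$ has cost $\Omega(1+(\sigma/\tau)^{1/3})$.*
2. *Every audit for this class, with any number of rounds, has cost $\Omega(1+(\sigma/\tau)^{1/4})$.*
3. *If $\varepsilon\le\varepsilon_0$ and $\tau\le c\varepsilon^4\sigma$, the last bound improves to $\Omega(\varepsilon^{-1}(\sigma/\tau)^{1/4})$.*
4. *If $\varepsilon\le\varepsilon_0$ and $\tau\log^6(1/\tau)\le c\varepsilon^4\rho^{10}$, every audit for federations with $\rho$-overlap has cost*

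$$
\Omega\big(\varepsilon^{-1}\rho^{3/2}\tau^{-1/4}\log^{-3/2}(1/\tau)\big).
$$

The proof is in Appendix C. Each bound matches Theorem 3.3 up to logarithmic factors, with $\varepsilon$ fixed in parts 1 and 2.

**Interpretation.** Selection weaker than the tolerance costs only logarithmic factors. Beyond that point, every protocol pays a power of $\sigma/\tau$. Part 4 shows that the difficulty does not require segregated silos. Any fixed $\rho>0$ leads to the exponent $1/4$ as $\tau\to0$.

## 5 Random versus selective allocation

Empirical laws of continuous scores have disjoint supports, so their Hellinger distance is large even under random allocation. Condition (2) avoids this problem.

**Corollary 5.1 (Finite samples).** *Suppose every silo–group cell has a prescribed size of at least $n\ge2$. Assume one of the following.*

- *The records in each cell are drawn i.i.d. from the corresponding law of a federation with $\mathrm{Sel}\le\sigma$.*
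- *A fixed pooled dataset is split uniformly at random within each group. In this case set $\sigma=0$.*

*For each $\tau\ge1/n$, there are protocols with the costs in parts 1 and 2 of Theorem 3.3 that, with probability at least $0.99$ over the data, audit the pooled empirical disparity.*

*In contrast, for two silos holding arbitrary data with $n$ records per cell, an $(\varepsilon,1/n)$-audit costs $\Omega(n^{1/3})$ in one shot and $\Omega(n^{1/4})$ with interaction.*

Under random allocation, one message of $\mathrm{poly}(\varepsilon^{-1}\log n)$ bits per silo therefore recovers the centralized benchmark to within $\varepsilon(U_2+1/n)$. This holds for tied and discrete scores as well. The proof is in Appendix D.

## 6 Discussion and limitations

**Computation.** The results concern communication. The correlated sampling step can take exponential time in the bucket size, and the logarithmic factors are large. We report no experiments and do not claim a practical improvement at moderate tolerances.

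**Parameters.** The protocols take an upper bound on selection strength as input. We do not determine the optimal dependence on $d$, or the optimal one-shot dependence on $\varepsilon$.

**Regularity.** The hard instances contain atoms and nearly empty intervals. Pooled densities bounded above and below may permit cheaper audits.

**Conclusion.** The growth of sketch size under selective allocation is intrinsic to relative-error measurement of $U_2$. Its optimal order is the cube root of selection strength over tolerance in one shot, and the fourth root with interaction.

## Broader Impact Statement

These results describe what institutions must exchange to measure small population disparities. Short messages do not by themselves protect privacy, and a small $U_2$ addresses only one fairness criterion.

## References

E. Akbari, J. Liu, K. Hamm, and S. Kolouri. Sliced Wasserstein sketches with error certificates. arXiv:2610.20788, 2026.

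A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

Anonymous. Federated measurement of demographic disparities from quantile sketches. Manuscript under review, n.d.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 68(4), 2004.

D. Basu and D. Chanda. Sublinear algorithms for Wasserstein and total variation distances: Applications to fairness and privacy auditing. arXiv:2503.07775, 2025.

S. Bobkov and M. Ledoux. *One-Dimensional Empirical Measures, Order Statistics, and Kantorovich Transport Distances*. Memoirs of the AMS, 2019.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.

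S. Guha, P. Indyk, and A. McGregor. Sketching information divergences. *Machine Learning*, 72, 2008.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *JACM*, 53(3), 2006.

B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 5(4), 1992.

G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 49(5), 2002.

I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8, 1999.

K. Nguyen. Streaming sliced optimal transport. arXiv:2505.06835, 2025.

R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 24(4), 2018.

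R. Raz. A counterexample to strong parallel repetition. *FOCS*, 2008.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

A. Sherstov. The communication complexity of gap Hamming distance. *Theory of Computing*, 8, 2012.

C. Vauthier, Q. Mérigot, and A. Korba. Highly data parallelizable estimation of the sliced-Wasserstein distance using cumulative distribution functions. arXiv:2606.30310, 2026.

D. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. *STOC*, 2012.

## A Technical lemmas

### A.1 Correlated Gaussian sampling

**Lemma A.1.** *Suppose silo $j$ holds a vector $\mu_j$, and all these vectors lie within Euclidean distance $0<r\le1$ of some $\mu$. Using only public randomness, the silos can draw $G_j\sim\mathcal N(\mu_j,\mathrm{Id})$ so that*

$$
\mathbb P(G_1=\dots=G_d)\ge\exp\big(-2r\sqrt{2\log d}-r^2/2\big).
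$$

*Proof.* Let $p_j$ be the density of $G_j$. Take a public unit-intensity Poisson process of triples (location, height, time), with positive height and time. Silo $j$ outputs the location of the earliest point below the graph of $p_j$. This has the right marginal law. All outputs agree if the earliest point below $\max_jp_j$ also lies below $\min_jp_j$. That event has probability $\int\min_jp_j\big/\int\max_jp_j$.

Let $g$ be standard Gaussian, $X_j=\langle g,\mu_j-\mu\rangle$, and $a=r\sqrt{2\log d}$. Change measure to $\mathcal N(\mu,\mathrm{Id})$. Since $\mathbb E\min_jX_j\ge-a$, Jensen's inequality gives

$$
\int\min_jp_j\ge\mathbb Ee^{\min_jX_j-r^2/2}\ge e^{-a-r^2/2}.
$$

With $b=\sqrt{2\log d}/r\ge1$, we also have

$$
\int\max_jp_j\le\Big(\sum_j\mathbb Ee^{bX_j}\Big)^{1/b}\le e^a.\qquad\square
$$

### A.2 Proof of Lemma 3.2

**Part 2.** Publicly assign each item an independent uniform sign and an independent uniform bucket among $\lceil10^6M/\kappa^2\rceil$ buckets.

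In each bucket, silo $j$ uses the sampler of Lemma A.1 to draw a Gaussian vector centered at its feature vector, with coordinate standard deviation $\delta/\Lambda$. It rounds each coordinate to the nearest label. For every bucket and label $u$, it sends the signed sum of $z_i^j(u)$ over the items in that bucket to which it gave label $u$. Each sum is sent to precision $\delta/(2d)$. The server adds the messages. It defines $\widehat z_i(u)$ as the counter for label $u$ in the bucket of $i$, multiplied by the sign of $i$.

Fix a calm item $i$. By Markov's inequality, with probability at least $0.999$, the other items in its bucket contribute at most $\kappa^2/1000$ to (7). None of their terms is then truncated. Condition on such a hashing.

On this bucket, $\|f^j-f\|_2\le\sqrt2\kappa$ for every $j$. Lemma A.1 applies with $r=\sqrt2/\Lambda$, so all silos draw the same vector with probability at least $0.999$. The draw of silo 1 is within $\delta/4$ of $f^1$ in every coordinate, except with probability $2e^{\Lambda-\Lambda^2/32}\le0.001$. On both events, the common labels are admissible, because $\delta/2+\delta/4+\kappa\le\delta$.

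The signs are independent of these events. The contribution of the other items is a vector indexed by labels, whose expected squared norm is at most $\kappa^2/1000$. With probability at least $0.999$, all its coordinates are therefore at most $\kappa\le\delta/2$ in absolute value. Adding the rounding error proves part 2.

**Part 1.** With a single label and no Gaussian step, the preceding argument is the analysis of CountSketch. If $\sum_i\min\{1,v_i^2\}\le M'$, then $O(M'/\gamma^2)$ linear counters recover a given coordinate of $v$ to within $\gamma\le1$, with probability $0.99$. Medians over $O(\Lambda)$ repetitions make this simultaneous for all items and $2d$ vectors, with failure probability at most $\Lambda^{-2}$.

Each silo sketches $f^j$ and its coordinatewise square, using common hashes. By subtraction, the server estimates

$$
a_i^j=f_i^j-f_i^1,\qquad b_i^j=(f_i^j)^2-(f_i^1)^2
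$$

to within $\gamma=\delta\kappa/(100\Lambda)$. We can take $M'=8\Lambda^2M$, since $(a_i^j)^2\le2D_i^2$ and $|b_i^j|\le2\Lambda|a_i^j|$.

Mark $i$ if some $|\widehat a_i^j|>\kappa/4$. The features of an unmarked item have range at most $\kappa$, so it is calm. A marked item has some $|a_i^j|\ge\kappa/8$, hence $D_i^2\ge\kappa^2/128$. This bounds the number of marked items.

For a silo $j$ that caused the mark, use the identity $f_i^1=(b_i^j/a_i^j-a_i^j)/2$. Substituting the estimates changes the ratio by at most $4(1+2\Lambda)\gamma/\kappa\le\delta/8$. Thus $f_i^1$, and then every feature of $i$, is recovered to within $\delta$. □

## B Proofs for the federated protocols

Here "with high probability" means with probability $1-O(\Lambda^{-2})$. Since $\mathrm{Sel}\le4d$, we may assume $\sigma\le4d$.

### B.1 Reduction to a known scale

Let $\omega\in[\tau,1]$. It suffices to estimate $W$ to within $\varepsilon\omega/8$, with high probability, under the promise $W\le\omega$.

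To see this, run such a protocol in parallel for every $\omega=2^{-k}\ge\tau$, stopping any run that exceeds its budget. Return the estimate $\widehat W_\omega$ for the largest $\omega$ with $\widehat W_\omega\ge\omega/4$. If there is none, use the smallest $\omega$. With probability $1-O(1/\Lambda)$, all runs with a valid promise succeed. The promise holds at $\omega=1$, and rejecting a valid $\omega$ implies $W\le\omega/2$. The selected run is therefore valid and has $\omega\le\max\{8W,2\tau\}$. Its error is at most $\varepsilon(W+\tau)$.

After rescaling $\varepsilon$, our task is to estimate $W^+$ to within $O(\varepsilon\omega)$, assuming $W\le\omega$. Draw

$$
N=\lceil\Lambda^2/(\varepsilon^2\omega)\rceil
$$

independent probes. By Chebyshev's inequality, any fixed event of probability at most $\omega$ has frequency within $\varepsilon\omega$ of its probability, with high probability.

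Put $\ell_0=1/(N\Lambda^2)$ and discard probes with $y-x<\ell_0$ or $\xi<\ell_0$. With high probability, none is discarded.

### B.2 The transport sketch

Fix a group $s$. An item consists of a public interval $I$, a level $\xi\ge\ell_0$, and a *floor* $t\ge0$. Apply Lemma 3.2 with

$$
f^j=\log(t+\xi+m_{j,s}(I)),\qquad f=\log(t+\xi+m_s(I)),
$$

$$
\theta(u)=\max\{\xi,e^u-2t\},\qquad z(u)=\eta(I)/\theta(u).
$$

The value $z(u)$ is a sum of local terms. Silos can send the two groups' terms in separate counters and leave the weights $\pi_{j|s}$ to the server. For all floors used below, the range conditions of Section 3.2 hold when $C_0$ is large.

The map $v\mapsto\log(t+\xi+v^2)$ is $(t+\xi)^{-1/2}$-Lipschitz, so

$$
D^2\le e_s(I)/(t+\xi).\tag{8}
$$

For an admissible label, $e^u$ is within a factor 2 of $t+\xi+m_s$. Hence

$$
\max\{\xi,m'\}\le\theta(u)\le2(\xi+m_s),\qquad m':=\tfrac14m_s\mathbf 1\{m_s\ge6t\}.\tag{9}
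$$

Together with (4), this gives

$$
\xi<L(I)\quad\Longrightarrow\quad z(u)>1/2\ \text{ for every admissible }u.\tag{10}
$$

We also need the following bound on the second sum in (7):

$$
\int_0^\infty\min\Big\{1,\frac{\eta^2}{\max\{\xi,m'\}^2}\Big\}\,d\xi\le72q+10\sqrt{tq}.\tag{11}
$$

The integral is at most both $2|\eta|$ and $2\eta^2/m'$. If $m_s\ge6t$, then (6) bounds it by $72q$. Otherwise, (4) gives $2|\eta|\le4\sqrt{6tq}+2q$.

### B.3 The one-shot protocol

Set $B=1+(\sigma/\tau)^{1/3}$, $\ell_*=1/B$, and $\delta=\varepsilon/\Lambda^3$.

**Long intervals.** The part of (3) with $y-x>\ell_*$ equals $\int(v-\ell_*)_+^2$, where $v=Q_1-Q_0$. Round all scores upward to multiples of $g=\varepsilon\ell_*$. This changes $v$ by at most $g$. It therefore changes the integrand by at most

$$
2g(v+g-\ell_*)_+\le4\varepsilon v^2,
$$

since the left side vanishes unless $v>\ell_*/2$. Each silo sends its rounded distribution functions to precision $\varepsilon\omega$. These $O(B/\varepsilon)$ numbers determine the long part of (3) to within $O(\varepsilon\omega)$.

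**Short intervals.** The items are the probes with $y-x\le\ell_*$. Use three transport sketches:

- a *signal sketch* for group 0 with floor $t=(\sigma+\tau)/\kappa^2$;
- a *mass sketch* for each group, with floor 0.

In the signal sketch, every item is calm, by (5) with $r=1$ and (8).

Averaging (5) over shifts of a grid of step $\ell$ gives

$$
\int_0^{1-\ell}q((x,x+\ell])\,dx\le3\omega/\ell,\qquad\int_0^{1-\ell}e_s((x,x+\ell])\,dx\le\sigma\ell+\tau .\tag{12}
$$

Probes have density 2. By (8), (11), (12), and Cauchy–Schwarz, each sketch has expected load at most

$$
2N\int_{\ell_0}^{\ell_*}\!\int_0^{1-\ell}\big(\Lambda e_s+72q+10\sqrt{tq}\big)\,dx\,d\ell
\le CN\big(\Lambda\sigma\ell_*^2+\Lambda\omega+\sqrt{t\omega\ell_*}\big).
$$

Since $B^3\ge1+\sigma/\tau$, we have $\sigma\ell_*^2\le B\omega$ and $\sqrt{t\omega\ell_*}\le B\omega/\kappa$. By Markov's inequality, all three loads are at most $M=B\,\mathrm{poly}(\Lambda/\varepsilon)$ with high probability.

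Condition on such probes and on the success of part 1 of Lemma 3.2. Repeat part 2 independently $O(\Lambda)$ times.

**Decoding.** Each repetition casts one vote on each probe. It consults the signal sketch and each mass sketch in which the probe is unmarked. With probability at least $0.97$, part 2 succeeds in all of them. We analyze the vote on this event.

If one of the consulted sketches has $\max_u\widehat z(u)\le1/4$, vote "miss". This vote is correct by (10).

Otherwise, the maximizing label $\widehat u$ in each consulted sketch is the admissible label of Lemma 3.2. From the signal sketch, compute $\widehat\eta=\theta(\widehat u)\widehat z(\widehat u)$. From mass sketch $s$, compute

$$
\widehat a_s=\begin{cases}e^{\widehat u}&\text{if the probe is unmarked},\\ \sum_j\pi_{j|s}e^{\widehat f^j}&\text{if it is marked}.\end{cases}
$$

These estimates satisfy

$$
|\widehat\eta-\eta|\le2\delta(\xi+m_0),\qquad|\widehat a_s-(\xi+m_s)|\le2\delta(\xi+m_s).
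$$

Vote "hit" exactly when $\widehat\eta-\widehat a_0-\widehat a_1+\xi>0$. Write $m=m_0+m_1$. By (4), the vote is correct unless

$$
|\eta-(m+\xi)|\le6\delta(m+\xi).\tag{13}
$$

With high probability, majority voting therefore classifies every short probe that does not satisfy (13).

**Borderline probes.** Condition (13) forces $m+\xi\in[\eta/(1+6\delta),\eta/(1-6\delta)]$. In particular $m\le2\eta$, so (6) gives $\eta\le18q$. For a fixed interval, the levels satisfying (13) thus have measure at most $16\delta\eta\le288\delta q$.

By (12), a probe is borderline with probability $O(\delta\Lambda\omega)=O(\varepsilon\omega/\Lambda^2)$. With high probability, at most $\varepsilon\omega N$ probes are borderline.

The number of declared hits, divided by $N$, therefore estimates the short part of (3) to within $O(\varepsilon\omega)$. This proves part 1 of Theorem 3.3. □

### B.4 The interactive protocol

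Set $B=\varepsilon^{-2}+\varepsilon^{-1}(\sigma/\tau)^{1/4}$ and $\delta=1/10$.

**Cores.** Given a probe, choose the power of two $\ell$ with $2\ell\le y-x<4\ell$. Its *core* is the leftmost dyadic interval of length $\ell$ contained in $(x,y]$. There are $O(\Lambda)$ possible lengths.

For a core $I$, let $\xi_I$ be the smallest level among its probes. Shrinking an interval can only increase $L$, so the core of a hit satisfies $\xi_I<L(I)$.

A probe has a given core of length $\ell$ with probability at most $4\ell^2$. Hence, for every $\phi\ge0$,

$$
\mathbb E\big[\phi(\xi_I)\mathbf 1\{I\text{ is a core}\}\big]\le4N\ell^2\int_0^\infty\phi .\tag{14}
$$

**First round.** Apply the transport sketch for group 0 to the cores of length $\ell<1/B$. Use level $\xi_I$ and floor

$$
t_\ell=(\sigma+\tau/\ell)/B .
$$

At each length, (5) and (8) give $\sum_ID_I^2\le B$. There are at most $1/\ell$ intervals of that length. By (5), (11), (14), and Cauchy–Schwarz, their expected contribution to the second sum in (7) is at most

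$$
CN\big(\omega+\sqrt{t_\ell\ell\omega}\big)\le C'\Lambda^2\varepsilon^{-2}\Big(1+\frac{\sqrt{\sigma/\tau}}{B}\Big)=O(\Lambda^2B).
$$

Here we used $t_\ell\ell/\omega\le1+\sigma/(\tau B^2)$ and $B^2\ge\varepsilon^{-2}\sqrt{\sigma/\tau}$. With high probability, the load is thus at most $M=\widetilde O(B)$.

Repeat part 2 of Lemma 3.2 independently $O(\Lambda)$ times. The server lists:

- all cores of length at least $1/B$;
- all marked cores;
- all unmarked cores with $\max_u\widehat z(u)>1/4$ in a majority of repetitions.

By (10), with high probability, the list contains the core of every hit. Also with high probability, each listed core of the third kind has $|z(u)|>0.15$ at some admissible label. There are only $O(M)$ such cores, so the list has size $\widetilde O(B)$.

**Second round.** The server sends the list. Silos return their distribution functions at its endpoints, to precision $\ell_0$. This gives estimates $\widehat L(I)$ with error at most $2\ell_0$.

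**Third round.** The server requests the same evaluations for each probe whose core $I$ is listed and whose level is below $\widehat L(I)+2\ell_0$. These probes include all hits. Each has level below $L(I)+4\ell_0$. By (5) and (6), the expected number of probes with this last property is at most

$$
4N\ell_0+\sum_\ell\sum_{|I|=\ell}8N\ell^2q(I)=O(\Lambda N\omega)=\widetilde O(\varepsilon^{-2}).
$$

Markov's inequality bounds the request size with high probability. Moreover, with high probability no probe has $|\xi-L((x,y])|\le2\ell_0$. The server then counts the hits exactly.

**Two rounds.** By (5) and (6), $L(I)\le6\omega/\ell^2$. The server may therefore skip the second round and request all probes of listed cores with $\xi\le6\omega/\ell^2$. For each dyadic interval, their number is binomial with mean at most $24N\omega$. Since $N\omega\ge\Lambda^2$, Chernoff's bound and a union bound make all these numbers $O(N\omega)$ with high probability. The cost grows by a factor $\widetilde O(\varepsilon^{-2})$. This proves part 2. □

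### B.5 The protocol under overlap

Set $B=\varepsilon^{-2}+\varepsilon^{-1}\rho^{3/2}\tau^{-1/4}$. Apart from this choice, only the floors in Appendix B.4 change. Let $\xi_\ell=B/(\rho^2N\ell)$. Give a core floor 0 if $\ell\ge\rho^2/B$ or $\xi_I\le\xi_\ell$. Otherwise give it floor $t=\rho^2/B$.

Overlap implies $D_I^2\le4d\rho^2$ for every floor, and $\mathrm{Sel}\le2d\rho^2$. At each length, the expected number of cores with floor 0 is at most $4B/\rho^2$, by counting or by (14). The other cores satisfy $\sum_ID_I^2\le\mathrm{Sel}/t$. The first sum in (7) therefore has expectation $O(B)$ per length.

For the second sum, the proof of (11) gives the bound $72q$ when the floor is 0 or $m_0\ge6t$. In the remaining case, $\ell<\rho^2/B$ and $|\eta|\le2\max\{2\sqrt{6tq},q\}$. Thus

$$
\int_{\xi_\ell}^\infty\min\{1,\eta^2/\xi^2\}\,d\xi\le\min\{2|\eta|,\eta^2/\xi_\ell\}\le4q+96tq/\xi_\ell,
$$

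where $t/\xi_\ell\le\rho^6N/B^3$. By (5) and (14), the expected contribution per length is

$$
O\big(N\omega(1+\rho^6N/B^3)\big)=\widetilde O\Big(\varepsilon^{-2}+\frac{\rho^6}{\varepsilon^4\tau B^3}\Big)=\widetilde O(B).
$$

The rest of Appendix B.4 applies unchanged. This completes the proof of Theorem 3.3. □

## C Proofs of the lower bounds

Some communication is always needed, because identical silos can have $U_2=0$ or $U_2=1/4$. In parts 1 and 2, we may therefore assume that $\sigma/\tau$ is large.

### C.1 Block federations

Take $\alpha_0=\alpha_1=1/2$. Alice plays silo 1, which has weight $1/2$ in both groups. Bob plays the server and the remaining silos, which hold identical laws. An audit gives a two-party protocol of no greater cost.

Every local law has mass $1-\lambda$ at 0. Its remaining mass is divided among $K$ equal blocks of $[0,1]$, with mass $w=\lambda/K$ per block.

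In each block, a player has a *state* $(b,a)$, where $0\le b\le w/2$ and $|a|\le w/2$. Both groups spread mass $b$ uniformly over the block. Group 0 has atoms $(w-b+a)/2$ and $(w-b-a)/2$ at the left and right endpoints. Group 1 has these atoms exchanged. The pooled state is the average of the two players' states.

Each local law is within $L^1$ distance $\lambda$ of its pooled law, so $\mathrm{Sel}\le2d\lambda$. For parts 1–3, set $\lambda=\sigma/(2d)$.

The monotone coupling matches each block to itself. Within a block of pooled state $(b,a)$, the two quantile functions are ramps of width $b$ and height $1/K$, shifted by $|a|$. Their difference is a trapezoid. Integrating its square shows that the block contributes $\psi(|a|,b)/(4K^2)$ to $U_2$, where

$$
\psi(a,b)=\begin{cases}a-b/3,&b\le a,\\ a^2/b-a^3/(3b^2),&b>a.\end{cases}\tag{15}
$$

### C.2 Proof of parts 1 and 2

**One-shot audits.** Alice holds $X\in\{0,1\}^K$ and uses state $(X_kw/2,0)$ in block $k$. Bob holds an index $k_*$. He uses $(0,w/2)$ in that block and $(0,0)$ elsewhere. By (15),

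$$
U_2=(3-X_{k_*})v,\qquad v=\lambda/(48K^3).
$$

Choose the largest $K$ with $v\ge\tau$. The permitted errors in the two cases sum to at most $0.7v$, so the audit reveals $X_{k_*}$. The randomized one-way complexity of this indexing problem is $\Omega(K)$ (Kremer et al., 1999).

**Interactive audits.** Alice and Bob each hold a subset of $[K]$. Put $a=w/(8K)$. Each player uses $(0,a)$ in the blocks belonging to their set and $(w/2,a)$ elsewhere.

If the sets are disjoint, every pooled background is at least $w/4$, so the sum of the terms $\psi$ is at most $4Ka^2/w=a/2$. If they intersect, this sum is at least $a$. Thus $U_2\le v$ or $U_2\ge2v$, respectively, where $v=\lambda/(64K^4)$.

Choose the largest $K$ with $v\ge\tau$. The audit decides set disjointness, which requires $\Omega(K)$ bits with any number of rounds (Kalyanasundaram & Schnitger, 1992). □

### C.3 Proof of parts 3 and 4

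Let $\beta>0$ be a small absolute constant, fixed below. Taking a median of repeated audits reduces the failure probability to $\beta$ at a constant-factor cost. We may make all coins public and include them in the transcript $\Pi$.

For an integer $R\ge1$, set

$$
J=\lfloor\beta^4/\varepsilon^2\rfloor,\qquad G=\Big\lfloor\sqrt J\Big(\frac{\lambda}{12R^6\tau}\Big)^{1/4}\Big\rfloor,\qquad K=R^2G .
$$

Assume for now that $G\ge J/\beta^4$. Put $b_0=w/2$ and $a=b_0J/G$. Choose backgrounds $b_0\ge b_1\ge\dots\ge b_R\ge0$ with $b_R\le a$. We prove that an audit valid on the following inputs costs $\Omega(G)$.

**The input distribution.** Consider the path

$$
(R,-),\dots,(1,-),(0,-),(0,+),(1,+),\dots,(R,+).
$$

At vertex $(r,\pm)$, Alice uses state $(b_r,\pm a)$ and Bob uses $(b_r,\mp a)$. Each block independently receives a type $T_k$, which is a pair of vertices:

- the *special* pair, consisting of the two ends, has probability $p_*=J/K\le1/4$;
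- the middle edge has probability $1/(4R^2)$;
- the other $2R$ edges share the remaining probability equally.

The edge probabilities satisfy $\sum_e1/p_e\le12R^2$.

Independent uniform signs $X_k,Y_k$ select Alice's and Bob's vertices from the pair. For special and middle types, these are the signs of the selected vertices.

Let $n_*,n_m$ count the special and middle blocks. Let $N_*,N_m$ count those with $X_k\ne Y_k$. All other blocks have pooled offset zero. By (15),

$$
U_2=v(N_*+\zeta N_m),\qquad v=\frac{\psi(a,b_R)}{4K^2}\ge\frac a{6K^2},\qquad\zeta=\frac{\psi(a,b_0)}{\psi(a,b_R)}\le\frac{3J}{2G}.
$$

Consequently $\mathbb EU_2\le vJ$, and $vJ\ge\lambda J^2/(12R^6G^4)\ge\tau$.

**Step 1: The audit estimates an inner product.** Let $X_*,Y_*$ be the signs in the special blocks, and let $V=\langle X_*,Y_*\rangle=n_*-2N_*$. Define

$$
\widehat V=n_*-2\widehat U/v+\zeta n_m,
$$

which is a function of $(\Pi,T,Y)$. Then

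$$
\widehat V-V=-2(\widehat U-U_2)/v-2\zeta(N_m-n_m/2).
$$

Since $\mathbb E(N_m-n_m/2)^2=G/16$,

$$
\mathbb E\big[|\widehat V-V|\mathbf 1\{\text{audit succeeds}\}\big]\le4\varepsilon J+J/\sqrt G\le5\beta^2\sqrt J .
$$

Thus $|\widehat V-V|>\beta\sqrt J$ with probability at most $6\beta$.

Clip both variables to $[-\beta^{-1/4}\sqrt J,\beta^{-1/4}\sqrt J]$. Their clipped versions have mean squared difference $O(\sqrt\beta J)$. Since $\mathbb EV^4\le3J^2+J$, clipping changes $V$ by $O(\sqrt\beta J)$ in mean square. For small enough $\beta$, it follows that

$$
\mathbb E\,\mathrm{Var}(V\mid\Pi,T,Y)\le J/8.\tag{16}
$$

**Step 2: The transcript reveals many special signs.** Suppose a random sign vector has relative entropy $D$ with respect to the uniform law. We claim that its second-moment matrix has at most $C(1+D)$ eigenvalues below $1/2$.

Let $P$ project onto their eigenspaces, and let $r\ge1$ be its rank. By Markov's inequality, the event $x^\top Px\le3r/4$ has probability at least $1/3$ under the given law. Under the uniform law it has probability at most $2e^{-cr}$, by the Hanson–Wright inequality (Rudelson & Vershynin, 2013). Data processing for relative entropy proves the claim. By interlacing, the covariance matrix has at most one additional eigenvalue below $1/2$.

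Given $(\Pi,T)$, the vectors $X$ and $Y$ are independent, by the rectangle property of protocols. Let $D_X,D_Y$ be the conditional relative entropies of $X_*,Y_*$ from uniform. The claim gives projections $P_X,P_Y$, with total corank at most $C(1+D_X+D_Y)$, such that

$$
\mathrm{Cov}(X_*\mid\Pi,T)\succeq P_X/2,\qquad\mathbb E[Y_*Y_*^\top\mid\Pi,T]\succeq P_Y/2 .
$$

The average over $Y$ of $\mathrm{Var}(V\mid\Pi,T,Y)$ is the trace of the product of these two conditional matrices. It is therefore at least

$$
\tfrac14\mathrm{tr}(P_XP_Y)\ge\tfrac14\big(n_*-C(1+D_X+D_Y)\big).
$$

Now $\mathbb En_*=J$ and $\mathbb E(D_X+D_Y)=\mathsf I(\Pi;X_*,Y_*\mid T)$. Choose $\varepsilon_0$ small enough that $J\ge4C$. Comparison with (16) gives

$$
\mathsf I(\Pi;X_*,Y_*\mid T)\ge cJ.\tag{17}
$$

**Step 3: Information spreads along the path.** For a type $e$, define

$$
\iota_{k,e}=\mathsf I(\Pi;X_k,Y_k\mid T_{-k},X_{<k},Y_{<k},T_k=e).
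$$

The chain rule gives

$$
\sum_k\sum_{e\text{ edge}}p_e\iota_{k,e}\le\mathsf I(\Pi;X,Y\mid T)=O(\mathrm{cost}),\qquad\mathsf I(\Pi;X_*,Y_*\mid T)\le p_*\sum_k\iota_{k,*}.\tag{18}
$$

The second inequality uses independence of the signs: conditioning on additional earlier signs can only increase the information about $(X_k,Y_k)$.

Fix $k$, the public coins, and $T_{-k},X_{<k},Y_{<k}$. The later signs act as independent private coins. Let $P_{xy}$ be the transcript law when Alice is at vertex $x$ and Bob is at vertex $y$ in block $k$. Its square root factors as $g_xh_y$, for nonnegative functions of the transcript. Summing $g_xg_y(h_x^2+h_y^2)\ge2g_xg_yh_xh_y$ over transcripts yields the inequality of Bar-Yossef et al.:

$$
\mathsf H^2(P_{xx},P_{yx})+\mathsf H^2(P_{xy},P_{yy})\le2\mathsf H^2(P_{xx},P_{yy}).
$$

For a type $e=\{x,y\}$, let $\Delta_e$ be the Hellinger diameter of its four transcript laws. The last display gives $\Delta_e\le3\mathsf H(P_{xx},P_{yy})$. Apply this to the special pair. The triangle inequality along the path and Cauchy–Schwarz then give

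$$
\Delta_*^2\le9\Big(\sum_{e\text{ edge}}\Delta_e\Big)^2\le108R^2\sum_{e\text{ edge}}p_e\Delta_e^2 .
$$

By (1), the information about a uniform choice among four laws lies between $\Delta_e^2/8$ and $16\Delta_e^2$. The fixed variables are independent of $T_k$. Averaging over them gives

$$
\iota_{k,*}\le CR^2\sum_{e\text{ edge}}p_e\iota_{k,e}.
$$

Combining this with (17) and (18), we obtain $cJ\le C(J/K)R^2\cdot\mathrm{cost}$. The cost is therefore $\Omega(G)$.

**Parameters for part 3.** Take $\lambda=\sigma/(2d)$, $R=1$, and $b_1=0$. The assumption $\tau\le c\varepsilon^4\sigma$ ensures $G\ge J/\beta^4$, and $G\asymp\varepsilon^{-1}(\sigma/\tau)^{1/4}$.

**Parameters for part 4.** Take

$$
\lambda=1,\qquad R=\lceil4\rho^{-1}\log(1/\tau)\rceil,\qquad b_r=b_0e^{-r\rho/4}.
$$

The assumption on $\tau$ ensures $G\ge J/(\beta^4\rho)$, so $a\le\rho w/8$. Also $b_R\le b_0\tau\le a$, because $J/G\ge\tau^{1/4}$.

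It remains to check overlap. In every block, the players' backgrounds differ by a factor of at most $e^{\rho/4}$. Every atom has mass at least $w/8$ and differs from its pooled value by at most $(\rho b_0/4+2a)/4\le\rho w/8$. Every generated federation therefore has $\rho$-overlap. Finally,

$$
G\asymp\varepsilon^{-1}\rho^{3/2}\tau^{-1/4}\log^{-3/2}(1/\tau).\qquad\square
$$

## D Proof of the finite-sample result

**Upper bounds.** Consider a cell of size $n'\ge n$. For a fixed event with probability $p$ and empirical frequency $\widehat p$, the relative-entropy Chernoff bound gives

$$
\mathbb P\big(|\sqrt{\widehat p}-\sqrt p|\ge r\big)\le2e^{-n'r^2}.
$$

The same bound holds for sampling without replacement (Hoeffding, 1963).

Break ties, using the quantile transform in the i.i.d. case. Divide the population into at most $n'$ consecutive bins, each of mass at most $2/n'$. Every score interval lies between two unions of consecutive bins whose masses differ by at most $4/n'$. A union bound over these unions and over all cells shows that, with probability at least $0.99$,

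$$
\sup_I\Big(\sqrt{\widehat\nu_{j,s}(I)}-\sqrt{\nu_{j,s}(I)}\Big)^2\le C\frac{\log n}{n}\qquad\text{for all }j,s .
$$

For random allocation, $\nu_{j,s}=\nu_s$ denotes the fixed pooled law.

The number $\sqrt{\widehat\nu_s(I)}$ lies between the smallest and largest of its local counterparts. Therefore

$$
\sum_j\Big(\sqrt{\widehat\nu_{j,s}(I)}-\sqrt{\widehat\nu_s(I)}\Big)^2\le4d\sum_j\Big(\sqrt{\widehat\nu_{j,s}(I)}-\sqrt{\nu_s(I)}\Big)^2 .
$$

The empirical federation thus satisfies (2) with parameters $8d\sigma$ and

$$
\tau'=\max\{\tau,C'\log n/n\}=O(\tau\log(1/\tau)).
$$

Apply Theorem 3.3 with tolerance $\tau'$ and accuracy $\varepsilon\tau/\tau'$. The error is at most $\varepsilon(U_2+\tau)$, and the cost changes only by logarithmic factors. If $\tau'>1/2$, then $n$ and $1/\tau$ are bounded, and histograms on a grid of step $\Theta(\varepsilon)$ suffice.

**Lower bounds.** With $d=2$, the federations of Appendix C.2 have equal weights. Replace each local law by the uniform law on its $n$ midpoint quantiles. Each distribution function changes by at most $1/(2n)$. By (3) and its counterpart with the groups exchanged, $U_2$ changes by at most $1/(2n)$.

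An $(\varepsilon,1/n)$-audit of these datasets is consequently a $(1/10,7/n)$-audit of the original federations. For $n\ge14$, Appendix C.2 with $\sigma=1$ gives the bounds $\Omega(n^{1/3})$ and $\Omega(n^{1/4})$. □
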